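# The Shapley Value in Knapsack Budgeted Games and the Cap Set Constant: Nearly Tight Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhagat, Kim, Muthukrishnan and Weinsberg compute the Shapley value of a knapsack budgeted game with bin size $L$ in time polynomial in the largest weight, with exponent $L+1$. They ask whether this can be improved. Assuming the Exponential Time Hypothesis (ETH), we show that an exponent of $L^{1-o(1)}$ is necessary. With $d$ budgets of size $L$, their method has exponent $(L+1)^d$, and here it can be improved. For fixed $L$, we give an exact algorithm with exponent $O(\theta_L^d)$, where $\theta_L<L+1$ is the Ellenberg–Gijswijt constant from the cap set problem. Under ETH, an exponent of $\theta_L^{d-o(d)}$ is necessary. Our bounds extend to unequal budgets. Our algorithm also has a factor doubly exponential in $d$, and we show under ETH that its base $L+1$ cannot be lowered without giving up the improvement.

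## 1 Introduction

The Shapley value divides the profit of a coalition among its agents according to their average marginal contributions. Its definition has exponentially many terms, so its use in a class of games depends on finding a better way to evaluate it. In weighted voting games, for example, the problem is #P-hard [6] but has a pseudo-polynomial time algorithm [14].

Bhagat, Kim, Muthukrishnan and Weinsberg [4] introduced *knapsack budgeted games*, in which a coalition is worth the largest weight that its members can pack into a bin of size $L$. They proved that computing the Shapley value is NP-hard. They also gave an algorithm with running time $O(L(w_{\max}+1)^{L+1}|N|^2)$, where $N$ is the set of agents and $w_{\max}$ bounds the value of a coalition. They noted that their results extend to several budgets, and left open whether a faster algorithm exists, in particular a polynomial time algorithm for $|N|\gg L$. We know of no published improvement of their exponent, or lower bound on it.

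Related hardness results do not address this question. Standke et al. [17] prove #P-hardness for a 0/1-valued knapsack game whose numbers are written in binary. Doron-Arad, Kulik and Manurangsi [7] prove ETH lower bounds for multidimensional knapsack. These carry over to the Shapley value, because the agents' shares sum to the optimum. For fixed budgets, however, the optimum is easy to compute, so such an argument says nothing about the exponent.

**Our Contributions.** Let $W$ be the largest weight. For a fixed budget vector $\mathbf L=(L_1,\dots,L_d)$, we study the best exponent $\tau(\mathbf L)$ in a running time $O((|N|W)^{\tau})$. It turns out to be governed by

$$\theta(\mathbf L)=\prod_{j=1}^d\theta_{L_j},\qquad\text{where}\quad \theta_L=\min_{0<\rho<1}\frac{1+\rho+\dots+\rho^L}{\rho^{L/3}} .$$

Here $\theta_1=1.889\ldots$, and $\theta_2=2.755\ldots$ is the constant in the cap set theorem [8]. Our results are as follows.

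- We give an exact algorithm with exponent $O(\theta(\mathbf L)\log(2L_{\max}))$, where $L_{\max}=\max_jL_j$. It allows weights written in binary. For $d$ unit budgets, it lowers the exponent from $2^d$ to $O(1.89^d)$ (Theorem 1).

- Under ETH, we show that $\tau(\mathbf L)\ge\theta(\mathbf L)^{1-o(1)}$ as $\theta(\mathbf L)\to\infty$, uniformly over all budget vectors. For one budget, we obtain $\tau(L)\ge L/2^{O(\sqrt{\log L})}$. Thus, under ETH, the exponent in [4] is nearly optimal for one budget, and there is no pseudo-polynomial time algorithm even when $|N|\gg L$ (Theorem 2).

- For $d$ budgets of a fixed size $L$, our running time contains the factor $2^{(L+1)^{d+o(d)}}$. Under ETH, no algorithm runs in time $O((2|N|)^{\alpha^d})$ with $\alpha<L+1$, even if all weights are 1 or 2 (Theorem 3).

## 2 Preliminaries

A cooperative game $(N,v)$ consists of a set $N$ of agents and a value function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The Shapley value of agent $i$ is

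$$\phi_i=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(|N|-|S|-1)!}{|N|!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).\tag{1}$$

All algorithms are deterministic and compute this rational number exactly. We write $[m]=\{1,\dots,m\}$, use $\operatorname{Id}(\cdot)$ for the indicator of a condition, and compare vectors coordinatewise.

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. We rely on two published results.

**Fact 1** ([9], see also [5]). *Under ETH, there is a $\delta>0$ such that 3-colorability of $n$-vertex graphs of maximum degree 4 cannot be decided in time $O(2^{\delta n})$.*

The second is the construction of tri-colored sum-free sets by Kleinberg, Sawin and Speyer [11], completed by Pebody [16]. We use the integer form in [12, Proposition 3.1].

**Fact 2.** *Fix $L\ge1$, and let $q$ tend to infinity through multiples of 3. There are $m\ge\theta_L^{\,q-O(\sqrt q)}$ triples $(a_u,b_u,c_u)_{u\in[m]}$ of vectors in $\{0,\dots,L\}^q$, each vector having coordinate sum $Lq/3$, such that $a_u+b_{u'}+c_{u''}=(L,\dots,L)$ if and only if $u=u'=u''$.*

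## 3 Knapsack Budgeted Games and Their Exponent

A *knapsack budgeted game* has a budget vector $\mathbf L$ of $d$ positive integers. Agent $i$ has a nonzero integer length vector $0\le l_i\le\mathbf L$ and a nonnegative integer weight $w_i$. We write $l(S)$ and $w(S)$ for the totals over a set $S$, and say that $S$ *fits* if $l(S)\le\mathbf L$. The value function is

$$v(S)=\max\{w(S'):S'\subseteq S,\ S'\text{ fits}\}.$$

For example, $\mathbf L=(1,\dots,1)$ describes an auction of $d$ goods in which each agent wants one bundle. Then $v(S)$ is the optimal welfare of the bidders in $S$.

We set $W=\max\{2,\max_iw_i\}$ and $K=\prod_j(L_j+1)$. The *exponent* $\tau(\mathbf L)$ is the infimum of all $\tau\ge1$ such that the Shapley value in games with budget vector $\mathbf L$ can be computed in time $O((|N|W)^\tau)$. Both the algorithm and the hidden constant may depend on $\mathbf L$. The algorithm of [4] counts coalitions by their knapsack dynamic programming table. This table has $K$ entries, which gives $\tau(\mathbf L)\le K$.

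We will use the estimates

$$1+L/3\le\theta_L<L+1.\tag{2}$$

The upper bound holds because the function defining $\theta_L$ has value $L+1$ and positive derivative at $\rho=1$. For the lower bound, $\theta_1=3/2^{2/3}>4/3$. For $L\ge2$, put $q=\lfloor2L/3\rfloor\ge L/3$. The AM–GM inequality gives $1+\dots+\rho^q\ge(q+1)\rho^{q/2}\ge(q+1)\rho^{L/3}$.

## 4 Bounds on the Exponent

We first present the algorithm and then the lower bound. Both depend on the difference between constraints on two agents and constraints on three.

### 4.1 Exact Computation

**Theorem 1.** *In knapsack budgeted games, the Shapley value can be computed in time*
$$K^{O(K)}\,|N|^{(2+3\ln L_{\max})\,\theta(\mathbf L)+O(1)}\,(\log W)^{O(1)}.$$

At most $\theta(\mathbf L)$ length vectors use a third of the budget or less, in a suitable linear measure. This is the counting step of the cap set bound [8]. We enumerate the relevant agents with these lengths. At most two other agents fit together, so the remaining problem consists of inequalities in two variables.

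The following lemma reduces any such system to very sparse ones (see Appendix A for a proof). It is an algorithmic form of known identities for indicators of half-spaces [15, 19].

**Lemma 1.** *Consider a graph with at most $K$ vertices and an integer $t_e$ on each edge. For $e=ab$, let $I_e(x)=\operatorname{Id}(x_a+x_b\le t_e)$. In $K^{O(K)}$ times polynomial time, we can find integers $\gamma_F$ such that, for all real vectors $x$,*
$$\prod_eI_e(x)=\sum_F\gamma_F\prod_{e\in F}I_e(x).$$
*The sum ranges over $K^{O(K)}$ edge sets $F$, each having at most one cycle per connected component.*

*Proof (of Theorem 1).* For $M\subseteq N$, let $\Phi_M(z)=\sum_{S\subseteq M}v(S)z^{|S|}$. The coefficient of $z^s$ in $(\Phi_N-\Phi_{N\setminus\{i\}})/z-\Phi_{N\setminus\{i\}}$ is the sum of agent $i$'s marginal contributions to sets of size $s$. By (1), it suffices to show how to compute $\Phi_N$ for an arbitrary game.

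Group the agents into classes by length, and rank each class by decreasing weight, breaking ties by index. For a length $a$, let $r(a)$ be the largest integer with $r(a)\,a\le\mathbf L$. The *profile* of $S$ at $a$ consists of its first $r(a)$ agents of length $a$, or all of them if there are fewer. The profiles determine $v(S)$.

The subsets of a class with a given profile $T$ have a simple generating polynomial by size. It is $z^{|T|}$ if $|T|<r(a)$. Otherwise it is $z^{|T|}(1+z)^j$, where $j$ is the number of agents in the class ranked after all of $T$. These polynomials multiply across classes.

Let $\rho_j$ attain the minimum defining $\theta_{L_j}$, and let $\lambda(a)=\sum_ja_j\ln(1/\rho_j)$. Call a length $a$ *short* if $\lambda(a)\le\lambda(\mathbf L)/3$, and *long* otherwise. A set that fits contains at most two long agents. The number of short lengths is at most

$$\sum_{0\le a\le\mathbf L}e^{\lambda(\mathbf L)/3-\lambda(a)}=\prod_j\sum_{a_j=0}^{L_j}\rho_j^{\,a_j-L_j/3}=\theta(\mathbf L).$$

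For $r\ge3$, the number of nonzero $a$ with $r(a)\ge r$ is at most

$$\prod_j(1+L_j/r)-1\le\frac3r\prod_j(1+L_j/3)\le\frac3r\,\theta(\mathbf L).$$

The first inequality follows by expanding the product, and the second from (2). Summing over $r\le L_{\max}$ gives $\sum_{a\text{ short}}r(a)\le R$, where $R=(2+3\ln L_{\max})\theta(\mathbf L)$. Hence there are at most $(|N|+1)^R\le K^{O(K)}|N|^R$ ways to choose all the short profiles. We enumerate them.

Fix one choice. For $0\le u\le\mathbf L$, let $c(u)$ be the largest weight of agents from these profiles that can be packed within $\mathbf L-u$. The usual dynamic program computes these numbers. For long $a$, let $x_a$ be the largest weight in the profile at $a$, and let $x'_a$ be its total weight. Both are zero for an empty profile. Then

$$v(S)=\max\bigl\{c(0),\ \ x_a+c(a),\ \ x'_a+c(2a),\ \ x_a+x_b+c(a+b)\bigr\},$$

where $a\ne b$ range over long lengths and terms with undefined $c$ are omitted. Moreover, $v(S)$ is one of the $O(|N|^2)$ numbers $w(T)+c(l(T))$, where $T$ is a set of at most two long agents that fits.

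For each such number $t$, we compute the generating polynomial of the coalitions with $v(S)\le t$. The first three kinds of terms in the maximum give either a constant condition or restrictions on individual profiles. The fourth kind gives the inequalities $x_a+x_b\le t-c(a+b)$, to which we apply Lemma 1.

For each resulting edge set $F$, the sum over profiles factors over the components of $F$. In a component with a cycle, we enumerate the profile of one vertex on the cycle. What remains is a forest, which we sum from the leaves upward. Each long class has $O(|N|^2)$ profiles, so this takes time polynomial in $K$, $|N|$ and $\log W$.

Differences between consecutive thresholds give the generating polynomial for $v(S)=t$. We multiply it by $t$ and sum over $t$ and over the choices of short profiles. This yields $\Phi_N$ in the stated time. ∎

### 4.2 Lower Bound

**Theorem 2.** *Assume ETH.*

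*(a) For every $\epsilon>0$, all budget vectors with sufficiently large $\theta(\mathbf L)$ satisfy $\tau(\mathbf L)\ge\theta(\mathbf L)^{1-\epsilon}$.*

*(b) For a single budget $L$, we have $\tau(L)\ge L/2^{O(\sqrt{\log L})}$ as $L\to\infty$.*

We treat the heaviest agent of each length in a coalition as a variable. Three lengths that fill the bin impose an inequality on three variables, and inclusion–exclusion turns it into an equation. The main task is to choose the lengths so that the equations form a large, well-connected network, with no unwanted ones.

**Definition 1.** Let $H$ be a bipartite graph without isolated vertices, and call its vertices and edges its *elements*. The vector $\mathbf L$ *hosts* $H$ if each element $p$ can be given a nonzero integer length $0\le l(p)\le\mathbf L$ and an integer *bonus* $g(p)$ such that:

1. for each edge $e=xy$, the *edge triple* $\{x,y,e\}$ has total length $\mathbf L$ and total bonus 0;
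2. every other multiset of elements with total length $\mathbf L$ has negative total bonus.

Our network is the following graph $H(m_1,\dots,m_k)$. One side consists of the *points* of $U=[m_1]\times\dots\times[m_k]$. The other consists of the *lines*, obtained from points by replacing one coordinate with the symbol $*$. A point is adjacent to the $k$ lines obtained from it. We write $P=|U|$ and $m=\max_im_i$.

**Lemma 2.** *(a) For every $0<\epsilon<1$, there are constants $c>0$ and $m^*$ with the following property. Every $\mathbf L$ with sufficiently large $\theta(\mathbf L)$ hosts some $H(m_1,\dots,m_k)$ with $2\le m_i\le m^*$ and $P\ge c\,\theta(\mathbf L)^{1-\epsilon}$.*

*(b) Every sufficiently large single budget $L$ hosts some $H(m_1,\dots,m_k)$ with $P/(k+m)\ge L/2^{O(\sqrt{\log L})}$.*

We also need the routing property of the Beneš network [3]. Both lemmas are proved in Appendix A.

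**Lemma 3.** *Consider a list of requests, each with a source and a target in $U$. Suppose that each point is the source of at most $r$ requests and the target of at most $r$ requests. In polynomial time, we can give each request a sequence of points $u^0,\dots,u^{2k}$ from its source to its target such that:*

1. *for $i\in[k]$, steps $i$ and $2k+1-i$ change no coordinate other than the $i$-th;*
2. *for each $j$, each point occurs as $u^j$ for at most $r$ requests.*

We now prove Theorem 2. The first step follows the embedding method of Marx [13]; see also [10].

*Proof (of Theorem 2).* Fix $\mathbf L$ and a graph $H=H(m_1,\dots,m_k)$ that it hosts. We show that

$$\tau(\mathbf L)\ge c_0\,P/(k+m)\tag{3}$$

for an absolute constant $c_0>0$. Part (b) then follows from Lemma 2(b). Part (a) follows from Lemma 2(a) with $\epsilon/2$ in place of $\epsilon$, since there $k\le\log_2P$ and $m\le m^*$.

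Suppose that the Shapley value can be computed in time $O((|N|W)^\tau)$, with $\tau\ge1$. Let $G$ be an $n$-vertex graph of maximum degree 4. The graph $H$ and its lengths and bonuses are fixed, independently of $n$.

*Step 1: from colorings to equations.* Give each vertex of $G$ a *home* in $U$, using each point at most $\lceil n/P\rceil$ times. Orient the edges of $G$. Route each edge from the home of its tail to the home of its head, using Lemma 3 with $r=4\lceil n/P\rceil$. Inserting the line along which each step moves turns the routes into walks in $H$. A point lies on at most $(2k+1)r$ walks, and a line on at most $2mr$.

The *bag* of a vertex $p$ of $H$ contains the vertices of $G$ with home $p$, together with the tails of the edges whose walks visit $p$. The bags containing a given vertex of $G$ form a connected subgraph of $H$, and the two ends of every edge of $G$ share a bag. Hence $G$ is 3-colorable if and only if the bags have proper 3-colorings such that adjacent bags agree on their common vertices.

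Let $Q=3^{(2k+2m+2)r}$. Number the proper colorings of each bag by distinct integers in $[0,Q)$, and define a set $D_p$ for each element $p$:

- For a point $x$, $D_x$ contains the numbers of its colorings.
- For a line $y$, $D_y$ contains the numbers of its colorings, multiplied by $Q$.
- For an edge $e=xy$, $D_e$ contains $-(s+s')$ for all $s\in D_x$ and $s'\in D_y$ whose colorings agree.

All these integers have absolute value less than $Q^2$, and $s+s'$ determines both $s$ and $s'$. Thus $G$ is 3-colorable if and only if there are $s_p\in D_p$ with

$$s_x+s_y+s_e=0\qquad\text{for every edge }e=xy\text{ of }H.\tag{4}$$

*Step 2: from equations to games.* Let $\Lambda=\|\mathbf L\|_1$ and $A=1+\Lambda\max_p|g(p)|$. Give element $p$ the base weight $\omega(p)=A\|l(p)\|_1+g(p)\ge1$.

Each edge triple has base weight $A\Lambda$. Every other multiset that fits has base weight at most $A\Lambda-1$. If its length is $\mathbf L$, this follows from Definition 1. Otherwise, since it has at most $\Lambda$ elements, its base weight is at most $A(\Lambda-1)+\Lambda\max_p|g(p)|=A\Lambda-1$.

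Let $Z=\Lambda Q^2$ and $t^*=ZA\Lambda$. For each $J\subseteq E(H)$, define a game $v_J$ on the agents $N_0=\{(p,s):s\in D_p\}$. Agent $(p,s)$ has length $l(p)$ and the nonnegative weight

$$Z\omega(p)+s+\operatorname{Id}(p\in J).$$

If a set of agents fits and its elements do not form an edge triple, its weight is at most $Z(A\Lambda-1)+\Lambda Q^2=t^*$.

For $S\subseteq N_0$, let $s_p(S)$ be the largest $s$ with $(p,s)\in S$, or $-\infty$ if there is none. For $e=xy$, let $\Delta_e(S)=s_x(S)+s_y(S)+s_e(S)$. Then $v_J(S)\le t^*$ if and only if $\Delta_e(S)+\operatorname{Id}(e\in J)\le0$ for every edge $e$. Consequently,

$$\begin{aligned}\sum_J(-1)^{|J|}\operatorname{Id}(v_J(S)\le t^*)&=\prod_e\bigl(\operatorname{Id}(\Delta_e(S)\le0)-\operatorname{Id}(\Delta_e(S)\le-1)\bigr)\\&=\prod_e\operatorname{Id}(\Delta_e(S)=0).\end{aligned}\tag{5}$$

*Step 3: reading off the answer.* Add to $v_J$ a *probe* agent of length $\mathbf L$ and integer weight $t$, and let $\phi(J,t)$ be its Shapley value. The probe fits with no other agent, so its marginal contribution to $S$ is $\max\{t-v_J(S),0\}$. Raising $t$ from $t^*$ to $t^*+1$ raises this contribution by $\operatorname{Id}(v_J(S)\le t^*)$. By (1) and (5),

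$$\sum_J(-1)^{|J|}\bigl(\phi(J,t^*+1)-\phi(J,t^*)\bigr)=\sum_{\substack{S\subseteq N_0\\ \Delta_e(S)=0\ \forall e}}\frac{|S|!\,(|N_0|-|S|)!}{(|N_0|+1)!}.$$

The right side is positive exactly when (4) has a solution, that is, when $G$ is 3-colorable.

The left side involves $2^{|E(H)|+1}$ games, a number independent of $n$. Each has $O(Q^2)$ agents and weights $O(Q^2)$. We therefore decide 3-colorability in time

$$Q^{O(\tau)}\operatorname{poly}(n)=2^{O(\tau(k+m)n/P)}\operatorname{poly}(n),$$

where the constants in the exponents are absolute. Fact 1 now gives (3). ∎

By (2), $\ln L_{\max}=O(\log\theta(\mathbf L))$, so the two theorems combine as follows.

**Corollary 1.** *Under ETH, $\tau(\mathbf L)=\theta(\mathbf L)^{1\pm o(1)}$ as $\theta(\mathbf L)\to\infty$. In particular, for one budget there is no algorithm with running time $f(L)(|N|W)^{O(1)}$, for any function $f$.*

The lower bound holds for fixed $L$ as $|N|$ grows. Under ETH, it therefore also excludes the polynomial time algorithm for $|N|\gg L$ asked about in [4].

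## 5 Games with Weights One and Two

Theorem 1 removes $K$ from the exponent of $|N|$, but pays a factor $K^{O(K)}$. We show that a cost of roughly this size is unavoidable for many budgets of a fixed size. The proof is in Appendix B.

**Theorem 3.** *Assume ETH, and fix $L\ge1$ and $1<\alpha<L+1$. Consider games with $d$ budgets of size $L$, where $d$ is part of the input, and with all weights in $\{1,2\}$. No algorithm computes the Shapley value in these games in time $O((2|N|)^{\alpha^d})$.*

Theorems 1–3 thus determine both bases in the running time.

**Corollary 2.** *Fix $L\ge1$, $\alpha>1$ and $1<\beta<L+1$. For games with $d$ budgets of size $L$, consider the running time $2^{O(\alpha^d)}(|N|W)^{O(\beta^d)}$. It is achievable if $\alpha>L+1$ and $\beta\ge\theta_L$. Under ETH, it is not achievable if $\alpha<L+1$ or $\beta<\theta_L$.*

## 6 Further Discussion

Under ETH, we have determined the exponent of the Shapley value in knapsack budgeted games up to a power $1\pm o(1)$. For one budget, the algorithm of [4] already attains this bound, and Theorem 1 does not improve its exponent. For many budgets of a fixed size, the exponent is exponentially smaller than the size of the knapsack table.

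Theorems 1 and 2 also hold for the unnormalized Banzhaf value. The algorithm finds the sum of marginal contributions for each coalition size. The reduction uses only that the coefficients in (1) are positive and do not depend on the weights.

Lower-order factors remain open. For one budget, our bounds leave the exponent between $L/2^{O(\sqrt{\log L})}$ and $L+1$. Our lower bounds also concern exact computation only, and do not settle the best running time for deterministic approximation.

## A Missing Proofs from Section 4

*Proof (of Lemma 1).* Let $\chi_e$ be the 0/1 incidence vector of edge $e$. Call an edge set *independent* if its incidence vectors are linearly independent over $\mathbb R$. Each component of an independent set has at most as many edges as vertices, and so at most one cycle. There are $K^{O(K)}$ independent sets.

We multiply in the factors $I_e$ one at a time, maintaining an integer combination of products over independent sets. A repeated factor is absorbed, since $I_e^2=I_e$.

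Suppose that adding an edge to an independent set gives a dependent set $F'$. There is a relation $\sum_{e\in F'}\mu_e\chi_e=0$, unique up to scaling. Choose its sign so that $\sum_e\mu_et_e\le0$. Let $F_+$ and $F_-$ be the edges with positive and negative coefficients. Both are nonempty, because every $\chi_e$ has coordinate sum 2.

If some $x$ satisfied all the inequalities in $F_+$ and violated all those in $F_-$, then

$$0=\sum_e\mu_e\langle\chi_e,x\rangle<\sum_e\mu_et_e\le0,$$

a contradiction. Hence $\prod_{e\in F_+}I_e\prod_{e\in F_-}(1-I_e)=0$ identically.

Expand this identity and multiply it by the remaining factors of $F'$. This expresses the product over $F'$ as a signed sum of at most $2^{K+1}$ products, each omitting an edge of $F_-$. Their edge sets are independent, because the relation was unique.

We collect equal terms after each of the at most $K^2$ multiplications. There are always $K^{O(K)}$ terms, and their coefficients have $O(K^3)$ bits. ∎

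*Proof (of Lemma 2).* Let $H$ be a bipartite graph with sides $X,Y$ and no isolated vertices. An *encoding of $H$ within $\mathbf B$* gives each vertex $p$ a nonnegative integer vector $\ell(p)$ and an integer bonus $g(p)$ such that, for every edge $xy$:

- $\ell(x)+\ell(y)\le\mathbf B$;
- every other pair $(x',y')\in X\times Y$ with $\ell(x')+\ell(y')=\ell(x)+\ell(y)$ has $g(x')+g(y')<g(x)+g(y)$.

*From encodings to hosting.* Suppose that $\theta(\mathbf L)>3000^3$. We find a budget vector $\mathbf B$ with $\theta(\mathbf B)\ge\theta(\mathbf L)/3000^3$ such that $\mathbf L$ hosts every graph encoded within $\mathbf B$.

Given an encoding, extend it to each edge $e=xy$ by $\ell(e)=\mathbf B-\ell(x)-\ell(y)$ and $g(e)=-g(x)-g(y)$. Consider the triples with one element from each of $X$, $Y$ and $E(H)$ whose vectors $\ell$ sum to $\mathbf B$. Among them, the edge triples have bonus 0 and all others have negative bonus. It remains to force one element of each kind.

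*Case 1: all budgets are below 3000.* Then $d\ge4$ by (2). Let $\mathbf B$ be $\mathbf L$ without its last three coordinates. Extend $\ell$ to lengths $l$ by letting the elements of $X$, $Y$ and $E(H)$ use all of the first, second and third of these budgets, respectively, and none of the other two. A multiset of length $\mathbf L$ then has exactly one element of each kind.

*Case 2: some budget, say $L_1$, is at least 3000.* Let $M=\lceil L_1/17.2\rceil$ and $B_1=L_1-17M$, and let $B_j=L_j$ for $j>1$. Then

$$L_1/200\le L_1/86-17\le B_1\le M/5.$$

By (2), $\theta(\mathbf B)\ge\theta(\mathbf L)/600$. Obtain $l$ from $\ell$ by adding $4M$, $6M$ and $7M$ to the first coordinate on $X$, $Y$ and $E(H)$, respectively.

A multiset of length $\mathbf L$ has at most four elements, so the first coordinates of its vectors $\ell$ sum to at most $4B_1<M$. The added terms must therefore sum to $17M$. The only way to write 17 as a sum of fours, sixes and sevens is $4+6+7$, as required.

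*Two basic encodings.* Let $F_m$ be the bipartite graph with sides $[m]$ and $[m]\cup\{*\}$, and with edges $(u,u)$ and $(u,*)$ for $u\in[m]$.

(i) $F_m$ has an encoding within the single budget $3m$. On both sides, set $\ell(u)=u$ and $g(u)=-u^2$. Set $\ell(*)=2m$ and $g(*)=0$. The pairs containing $*$ have distinct sums, all above $2m$, and the other pairs have sums at most $2m$. Among pairs with sum $2u$, strict convexity makes $(u,u)$ the unique pair of largest bonus. This use of squares follows Behrend [2] and Strassen [18].

(ii) The triples of Fact 2 give an encoding of $F_m$ within $q$ budgets of size $L$. Set $\ell(u)=a_u$ on the first side, and $\ell(u)=b_u$ and $\ell(*)=0$ on the second. All bonuses are zero. Coordinate sums distinguish the pairs containing $*$ from the others. The $a_u$ are distinct, so the sum of $(u,*)$ is unique. If $a_{u'}+b_{u''}=a_u+b_u$, then adding $c_u$ shows that $u'=u''=u$. So the sum of $(u,u)$ is unique as well.

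*Products.* Given encodings of $F_{m_1},\dots,F_{m_k}$, we encode $H(m_1,\dots,m_k)$ by concatenating the vectors of the $k$ entries of a point or line and adding their bonuses. An incident point and line form an edge of $F_{m_i}$ in every position $i$. Any other pair with the same sum has no larger bonus in each position, and a strictly smaller bonus wherever it differs. So this is an encoding.

In (i), every pair has sum at most $3m$. We may therefore write $j$ coordinates of this type as the digits of one number in base $3m+1$. Adding a pair causes no carries, so the result is still an encoding. These $j$ factors then need only one budget, of size at least $(3m+1)^j-1$.

*Part (a).* Choose $m\ge2$ with $m\ge(3m+1)^{1-\epsilon/2}$. Then choose $B^*$ with $(B^*+1)^{\epsilon/2}\ge m$.

A budget $B\ge B^*$ of $\mathbf B$ holds $j=\lfloor\log_{3m+1}(B+1)\rfloor$ factors of type (i). They contribute to $P$ the factor

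$$m^j\ge\frac{(B+1)^{1-\epsilon/2}}m\ge(B+1)^{1-\epsilon}\ge\theta_B^{1-\epsilon}.$$

For each $B<B^*$, fix $q_B$ such that Fact 2 gives at least $\theta_B^{(1-\epsilon)q_B}>1$ triples. Split the budgets of size $B$ into groups of $q_B$, and use one factor of type (ii) for each group.

Fewer than $\sum_{B<B^*}q_B$ budgets are left over, all smaller than $B^*$. We set $\ell$ to zero on the vertices in those coordinates. This loses a factor depending only on $\epsilon$, so $P\ge c\,\theta(\mathbf L)^{1-\epsilon}$. All the $m_i$ come from a finite set that depends only on $\epsilon$.

*Part (b).* Case 2 gives a single budget $B\ge L/200$. Take $m=\lceil2^{\sqrt{\log_2L}}\rceil$, and use $k=\lfloor\log_{3m+1}(B+1)\rfloor=O(\sqrt{\log L})$ factors of type (i). Then

$$P=m^k\ge\frac{(3m+1)^k}{4^k}\ge\frac{B}{(3m+1)4^k}.$$

Hence $P/(k+m)\ge L/2^{O(\sqrt{\log L})}$. ∎

*Proof (of Lemma 3).* We use induction on $k$, the case $k=0$ being trivial. Let $U'=[m_2]\times\dots\times[m_k]$. Deleting the first coordinate turns the requests into the edges of a bipartite multigraph on two copies of $U'$, of maximum degree at most $rm_1$. By König's edge-coloring theorem, we can split it into $rm_1$ matchings in polynomial time. Arrange these into $m_1$ groups of $r$ matchings.

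A request in group $c$ sets its first coordinate to $c$ in step 1. It is routed inside $\{c\}\times U'$ by induction, and takes the first coordinate of its target in step $2k$. Different groups use disjoint sets of points at times $1,\dots,2k-1$, so the bound $r$ is preserved. ∎

## B Missing Proofs from Section 5

*Proof (of Theorem 3).* An $n_0$-vertex graph is 3-colorable if and only if its Cartesian product with a triangle has an independent set of size $n_0$. By Fact 1, it therefore suffices to use the supposed algorithm to find, in time $2^{o(n)}$, the independence number of an $n$-vertex graph $G$ of maximum degree 6. We may assume that $n$ is large.

We construct a subdivision $G'$ of $G$, with lengths such that two vertices fit together exactly when they are adjacent.

*Step 1: making adjacent vertices fit.* For even $q$, let $\Sigma$ be the set of vectors in $\{0,\dots,L\}^q$ with coordinate sum $Lq/2$. This is the most frequent coordinate sum, so $|\Sigma|\ge(L+1)^q/(Lq+1)$. Fix $q$ such that $m=|\Sigma|>\alpha^q$. We call the members of $\Sigma$ *letters*. The complement $(L,\dots,L)-a$ of a letter $a$ is a letter, and two letters fit together exactly when they are complementary.

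Let $k=\lceil\log_mn\rceil\ge2$, and give the vertices of $G$ distinct words in $\Sigma^k$. Orient the edges. Using Lemma 3 with $r=6$, route each edge from the word of its tail to the letterwise complement of the word of its head.

For an edge with route $u^0,\dots,u^{2k}$, subdivide it by $2k$ new vertices. The $j$-th new vertex receives the word $u^j$, with two changes. It is complemented if $j$ is odd, and the position that step $j$ is allowed to change is set to the zero vector. Call the resulting graph $G'$. It has $n'=O(nk)$ vertices, and its independence number exceeds that of $G$ by exactly $k|E(G)|$.

View the words as nonzero lengths with $qk$ coordinates. Adjacent vertices of $G'$ fit together: in each position, either their letters are complementary or one of them has the zero vector.

Let $\Gamma\supseteq G'$ be the graph of all pairs of distinct vertices that fit together. Every word has at most one zero position, so it fits with at most $(k+1)m$ words. Each word belongs to at most $12m$ vertices, since a zero position corresponds to two steps, can be filled in $m$ ways, and $r=6$. Thus $\Gamma$ has maximum degree $O(k)$.

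*Step 2: removing the other pairs.* Greedily color the vertices with $C=O(k^2)$ colors so that distinct vertices at distance at most two in $\Gamma$ have different colors.

We use a standard separating family. It consists of $O(\log C)$ sets of colors such that, for all disjoint sets of colors $A,B$ with $|A|\le2$ and $|B|\le12$, some member contains $A$ and avoids $B$. There are $C^{O(1)}$ such pairs, and a uniformly random set serves each with probability at least $2^{-14}$. Repeatedly choosing a set that serves the most remaining pairs therefore gives such a family, in time $2^{O(C)}=2^{o(n)}$.

For each member $F$ of the family, add one budget of size $L$. A vertex uses all of this budget if its color is in $F$ and none of its neighbors in $G'$ has a color in $F$. Otherwise it uses none of it.

Adjacent vertices of $G'$ never use the same new budget. Now let $xy$ be an edge of $\Gamma$ but not of $G'$. The colors of $x$ and $y$ differ from the colors of their at most 12 neighbors in $G'$. Hence $x$ and $y$ both use some new budget, and they no longer fit together.

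Two vertices now fit together exactly when they are adjacent in $G'$, and there are $d=qk+O(\log k)$ budgets. Since $\alpha^q<m$, there is a constant $\eta>0$ such that $\alpha^d\le n^{1-\eta}$ for large $n$.

*Step 3: counting independent sets.* We use interpolation, as is standard for the Shapley value (see, e.g., [1]). Make each vertex of $G'$ an agent of weight 1. For $j=0,\dots,n'$, form a game by adding $j+1$ probes of length $(L,\dots,L)$ and weight 2.

The marginal contribution of a probe is 2 to the empty set, 1 to a nonempty independent set of $G'$, and 0 to every other coalition. Let $c_0=2$, and for $s\ge1$ let $c_s$ be the number of independent sets of size $s$ in $G'$. By (1) and the beta integral, the Shapley value of a probe in game $j$ is

$$\int_0^1f(x)(1-x)^j\,dx,\qquad\text{where}\quad f(x)=\sum_{s=0}^{n'}c_s\,x^s(1-x)^{n'-s}.$$

These $n'+1$ values give a nonsingular linear system for the $c_s$. Indeed, a polynomial of degree at most $n'$ that is orthogonal to all the $(1-x)^j$ is zero, and the polynomials $x^s(1-x)^{n'-s}$ are linearly independent. Solving the system takes polynomial time and gives the independence number of $G'$, and hence that of $G$.

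We make $n'+1$ calls to the algorithm, each taking time $O((4n'+2)^{n^{1-\eta}})=2^{o(n)}$. This contradicts Fact 1. ∎
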